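# A short proof that consistency for one-variable patterns is in P

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that one can decide in polynomial time whether some one-variable pattern fits given positive and negative examples. The algorithm is a breadth-first search. Its running time follows from one fact: any finite set of substitutions contains at most ten whose results determine the results of all the others. The proof assumes only textbook facts about periodic strings.

## 1 Introduction

A one-variable pattern is a string made of constants and a variable $x$. It generates the strings obtained by writing one and the same nonempty string in place of every $x$. The *consistency problem* asks whether some pattern generates all the given positive examples and none of the negative ones.

Angluin [1] introduced pattern languages and treated positive examples by representing sets of one-variable patterns as finite automata. Sakamoto [11] stated that the consistency problem is in P. His argument classifies the ways in which occurrences of a substituted string can overlap, and arrives at a dichotomy (Lemmas 3 and 4 of [11]). Let $w$ be covered by occurrences of $u$, and consider the patterns with a fixed number of variables that send $u$ to $w$. The dichotomy says that either all of them, or at most one, send $u'$ to $w'$.

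As stated, this has exceptions. The patterns $(xbaba)^2$, $(ababx)^2$ and $xbxabababa$ all send $aba$ to $(abababa)^2$, and exactly two of the three send $ababa$ to $(ababababa)^2$. We use none of the lemmas of [11].

The other closely related work concerns word equations in one variable. Eyono Obono, Goralcik and Maksimenko [4], Dąbrowski and Plandowski [2], and Laine and Plandowski [7] described their periodic families of solutions. Nowotka and Saarela [9] settled a long-standing question by showing that a finite solution set has at most three elements. Our key statement, Lemma 4, can be deduced from these results, with a better constant. That would leave the difficulty in the citations, so we prove it directly.

Several ingredients are borrowed. Lemma 1 is standard in this literature. Lemma 2 adapts the area and height arguments of [9, Lemmas 16 and 18], whose method goes back to Saarela [10]. Cutting a string at the occurrences of a prefix is the technique of return words; see Durand [3]. Our contribution is to combine the last two, which replaces the successive cutting and rewriting of equations in [9], and to derive the algorithm from Lemma 4. The resulting proof needs no classification of overlaps and treats positive and negative examples alike. The degree of the polynomial is large, and we do not try to reduce it.

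## 2 Preliminaries

Let $\Sigma$ be a finite alphabet and let $x\notin\Sigma$. We write $\varepsilon$ for the empty string, $|w|$ for the length of a string, and $\|S\|$ for the size of a set. A *pattern* is a nonempty string over $\Sigma\cup\{x\}$. Replacing every $x$ in a pattern $\pi$ by $u\in\Sigma^*$ gives the string $\pi(u)$, and $L(\pi)=\{\pi(u)\mid u\in\Sigma^+\}$.

**Definition 1** An instance of the *consistency problem* consists of disjoint finite sets $S_1,S_0\subseteq\Sigma^+$. The question is whether some pattern $\pi$ satisfies $S_1\subseteq L(\pi)$ and $S_0\cap L(\pi)=\emptyset$.

Patterns $\pi$ and $\rho$ *agree on* a string $u$, possibly empty, if $\pi(u)=\rho(u)$. Two nonempty strings are *similar* if each letter has the same relative frequency in both. A string $t$ occurs in $w$ at *offset* $|P|$ if $Pt$ is a prefix of $w$.

For $z\neq\varepsilon$, let $z^\omega=zzz\cdots$. If $w$ is a prefix of $z^\omega$, then $|z|$ is a *period* of $w$; we allow $|z|>|w|$. A nonempty string is *primitive* if it is not a power of a shorter string. We use three standard facts [8].

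* **(F1)** If $z\ne\varepsilon$ and $w$ is a prefix of $zw$, then $w$ is a prefix of $z^\omega$. In particular, if a proper suffix $b$ of $w$ is also a prefix, then $|w|-|b|$ is a period of $w$.
* **(F2)** Every nonempty string is a power of a unique primitive string, its *root*. A primitive string $z$ occurs in $z^\omega$ only at offsets divisible by $|z|$.
* **(F3)** (Fine and Wilf [5]) If $P^\omega$ and $Q^\omega$ have a common prefix of length $|P|+|Q|-\gcd(|P|,|Q|)$, then $P$ and $Q$ have the same root.

## 3 Tractability of the consistency problem

We begin with the strings on which two distinct patterns can agree.

**Lemma 1** Let distinct patterns $\pi,\rho$ agree on all members of a nonempty set $Y\subseteq\Sigma^+$.

1. After their longest common prefix is deleted, one of them begins with $x$ and the other with a maximal block $s\neq\varepsilon$ of constants. Every $y\in Y$ is a prefix of $s^\omega$.
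2. Of any two members of $Y$, one is both a prefix and a suffix of the other.

PROOF. The two remainders are distinct and agree on a nonempty string. So neither is empty, and their first symbols, which differ, are not both constants. The block $s$ is followed by $x$ or by nothing, and in either case $y$ is a prefix of $sy$. Now (F1) gives part 1. Part 2 follows from part 1 and its mirror image. □

**Lemma 2** Let distinct patterns $\pi,\rho$, over any alphabet, agree on $\varepsilon$ and on $u\neq\varepsilon$.

1. Every nonempty string on which they agree is similar to $u$.
2. Suppose they also agree on $v$ and $w$, where $v$ is a proper prefix of $w$. If $Pu$ is a prefix of $v$ and $P\ne\varepsilon$, then $P$ is similar to $u$.

PROOF. Call a prefix of $\pi$ and a prefix of $\rho$ *matched* if they have equally many constants and equally many $x$'s. The whole patterns are matched, because they agree on $\varepsilon$ and $u$. Matched prefixes agree wherever $\pi$ and $\rho$ do, because their images have equal length. Delete the longest common prefix, and then pass to the shortest nonempty matched prefixes. We may thus assume that $\pi$ begins with $x$, that $\rho$ begins with a constant, and that *matched proper prefixes are empty*. Put $C=\pi(\varepsilon)=\rho(\varepsilon)$.

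Fix a letter, and let $\lambda$ be its relative frequency in $u$. Define the *weight* $\sigma(W)$ of a string as the number of occurrences of this letter in $W$, minus $\lambda|W|$. Weight is additive and $\sigma(u)=0$. Since the letter is arbitrary, it suffices to show that the strings in question have weight zero.

*Part 1.* Each nonempty proper prefix of $\pi$ has more $x$'s than the equally long prefix of $\rho$: the difference starts at 1, changes by at most 1 at each step, and does not vanish. Hence $\rho$ is obtained from $\pi$ by some number $D\geq1$ of moves $xb\to bx$, where $b$ is a constant. Let $K$ be the sum of $\sigma(b)$ over these moves.

For a string of letters $b_1\cdots b_m$, consider the quantity $\sum_i i\,\sigma(b_i)$. Replacing a substring $yb$ by $by$ changes it by $\sigma(y)-|y|\sigma(b)$. So $\pi(y)=\rho(y)$ implies
$$D\,\sigma(y)=K\,|y|.$$
Taking $y=u$ gives $K=0$. Therefore $\sigma(y)=0$ whenever $\pi(y)=\rho(y)$.

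*Part 2.* Let $H(W)\ge0$ be the greatest weight of a prefix of $W$, and call the shortest prefix of that weight the *peak* of $W$. The *level* of an occurrence of $x$ in a pattern is the total weight of the constants before it. Let $h\geq0$ be the greatest level that occurs in $\pi$ or $\rho$. If $\sigma(y)=0$, the weights of the prefixes of $\pi(y)$ are those of the prefixes of $C$, together with the sums of a level in $\pi$ and the weight of a prefix of $y$. The same holds for $\rho$.

We first show that $H(C)\le h+H(u)$. Otherwise the peak of $\pi(u)=\rho(u)$ ends, on both sides, at the last letter of the peak of $C$. The prefixes of $\pi$ and $\rho$ before this letter have the same constants, and their images under $u$ have equal length. So they are matched, and hence empty. But $\pi$ begins with $x$.

Next we show that $H(v)\le H(u)$. Otherwise $h+H(y)>H(C)$ for both $y=v$ and $y=w$. On each side, the peak of $\pi(y)=\rho(y)$ must then end in the first substituted copy of $y$ of level $h$, exactly where the peak of that copy ends. So both patterns contain an $x$ of level $h$, and the prefixes $\alpha,\beta$ before the first such $x$ satisfy $|\alpha(y)|=|\beta(y)|$. This holds for two different values of $|y|$, so $\alpha$ and $\beta$ are matched, and hence empty. But $\rho$ begins with a constant.

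Now $\sigma(P)+H(u)\le H(v)\le H(u)$, so $\sigma(P)\le0$. The same argument with $-\sigma$ gives $\sigma(P)\geq0$. □

Lemma 2 requires agreement on $\varepsilon$. The following change of alphabet turns any chosen substitution $t\neq\varepsilon$ into $\varepsilon$.

Cut a string $A$ at every offset $i$, with $0<i<|A|$, at which $t$ occurs in $At$. Let $[A]$ be the sequence of the resulting *pieces*, with $[\varepsilon]=\varepsilon$. We regard each piece as a single letter, equal pieces being equal letters. Clearly $[A]$ determines $A$. Moreover,
$$[AB]=[A][B]\qquad\text{if $t$ is a prefix of $Bt$.}\tag{1}$$
Indeed, $At$ is then a prefix of $ABt$, so $A$ and $B$ are separated and each keeps its own cuts.

If $y=y't$ also has $t$ as a prefix, put $\hat y=[y']$. Thus $\hat t=\varepsilon$. For a pattern $\pi=a_0xa_1\cdots xa_m$ with all $a_i\in\Sigma^*$, put
$$\hat\pi=[a_0]\,x\,[ta_1]\cdots x\,[ta_m].$$
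The map $\pi\mapsto\hat\pi$ is injective, and (1) gives $[\pi(y)]=\hat\pi(\hat y)$. Consequently,
$$\pi,\rho\text{ agree on }y\iff\hat\pi,\hat\rho\text{ agree on }\hat y.\tag{2}$$
We call this *coding at $t$*.

**Lemma 3** Let distinct patterns agree on $t,u,v,w$, where $0<|t|<|u|<|v|<|w|$, and code at $t$. If $Pu$ is a prefix of $v$ and $P\neq\varepsilon$, then $[P]$ is similar to $\hat u$.

PROOF. By Lemma 1, the strings $\hat u,\hat v,\hat w$ are defined and $v$ is a prefix of $w$. By (1), $[P]\hat u$ is a prefix of $\hat v$, which is a proper prefix of $\hat w$. By (2), the coded patterns agree on $\varepsilon,\hat u,\hat v,\hat w$. Apply Lemma 2. □

A subset $T$ of $U\subseteq\Sigma^+$ is a *test set* for $U$ if any two patterns that agree on all of $T$ agree on all of $U$. An example of Hamai [6] shows that four elements may be needed.

**Lemma 4** Every finite set $U\subseteq\Sigma^+$ has a test set with at most ten elements.

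PROOF. Let $T$ be a smallest test set, and suppose $\|T\|\geq11$. Deleting one element leaves a set that is not a test set. Hence two distinct patterns $\pi,\rho$ agree on ten members $y_1,\dots,y_{10}$ of $T$. By Lemma 1, we may assume that each $y_i$ is a proper prefix and suffix of the next, that $\pi$ begins with $x$, and that $\rho$ begins with a constant block $s$ such that every $y_i$ is a prefix of $s^\omega$.

*Step 1. Let $t=y_i$ and $u=y_{i+1}$, where $i\le8$, and code at $t$. Then $\hat u$ is not a power of a single letter.*

Suppose $\hat u$ is a power of the letter $z$. By (2) and part 1 of Lemma 2, so is $\hat y_{10}$. Let $\alpha,\beta$ be any patterns that agree on $t$ and $u$. Split $\hat\alpha$ and $\hat\beta$ at their constants other than $z$ into blocks, possibly empty, over $\{z,x\}$. Agreement on $\varepsilon$ shows that the separating constants are the same and that corresponding blocks have equally many $z$'s. Agreement on $\hat u$ then shows that corresponding blocks have equally many $x$'s. So $\hat\alpha,\hat\beta$ agree on every power of $z$, and $\alpha,\beta$ agree on $y_{10}$. Thus $T\setminus\{y_{10}\}$ is a test set, contrary to the choice of $T$.

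*Step 2. For $i\le8$, every period of $y_{i+1}$ exceeds $|y_i|$. In particular, by (F1), $|y_{i+1}|>2|y_i|$.*

Let $z$ be the prefix of $y_{i+1}$ whose length is the least period; it is primitive. If $|z|\le|y_i|$, then $y_i$ begins with $z$. By (F2), $y_i$ then occurs in $y_{i+1}$ exactly at the offsets $0,|z|,2|z|,\dots,|y_{i+1}|-|y_i|$. In the coding at $y_i$, all pieces of $\hat y_{i+1}$ therefore equal $z$, contrary to Step 1.

*Step 3. There is a string $a$ with $|a|<|y_3|$ such that $y_5ay_5$ and $y_6ay_6$ are prefixes of $y_8$.*

Since $|s|$ is a period of $y_9$, Step 2 gives $|s|>|y_8|$. So $y_8$ is a prefix of $s$, and hence of every $\pi(y_i)=\rho(y_i)$. Let $a$ be the maximal block of constants, possibly empty, that follows the first $x$ of $\pi$.

Suppose $|y_2a|\geq|y_3|$. Reading $\pi(y_2)$ gives $y_3=y_2b$ for a prefix $b$ of $a$. Reading $\pi(y_1)$ shows that the suffix $y_1b$ of $y_3$ is also a prefix of $y_3$. So $y_3$ has period $|y_2|-|y_1|$, contrary to Step 2.

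Hence $|y_2a|<|y_3|\le|\pi(y_2)|$, and $\pi$ must begin with $xax$. For $i=5,6$, the prefix $y_iay_i$ of $\pi(y_i)$ has length less than $3|y_6|<|y_8|$, so it is a prefix of $y_8$.

In the last two steps we apply Lemma 3 with $v=y_8$ and $w=y_9$.

*Step 4. In the coding at $y_5$, the string $[y_5a]$ is a power of a single letter.*

Put $u=y_5$, and let $z$ be the root of $ua$. The string $u$ occurs in $uau$ at every multiple of $|z|$ up to $|ua|$. It suffices to show that it occurs nowhere else. So let $ua=PQ$, with $P,Q$ nonempty and $Pu$ a prefix of $uau$. Then $u$ is a prefix of both $Pu$ and $Qu$, and hence of both $P^\omega$ and $Q^\omega$.

To bound $\gcd(|P|,|Q|)$ from below, code at $t=y_4$. Each piece $r$ of $\hat u$ runs from the start of one occurrence of $t$ in $u$ to the start of the next. So $t$ is a prefix of $rt$, and $|r|$ is a period of $t$. By Step 2, the average length $\mu$ of these pieces satisfies $\mu>|y_3|>|a|$.

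By Lemma 3, $[P]$ and $[PQ]$ are similar to $\hat u$, so their pieces also have average length $\mu$. Thus $|P|$ and $|PQ|$ are integer multiples of $\mu$. So is their greatest common divisor, being an integer combination of them. It follows that
$$\gcd(|P|,|Q|)\geq\mu>|a|=|P|+|Q|-|u|.$$
By (F3), $P$ and $Q$ have the same root, which must be $z$. Hence $|z|$ divides $|P|$, as required.

*Step 5. The contradiction.*

Code at $t=y_5$, and put $u=y_6$. By (1), $[ua]=\hat u\,[ta]$. By Step 3 and Lemma 3, this string is similar to $\hat u$. Subtracting letter counts shows that $[ta]$ is similar to $\hat u$. By Step 4, $\hat u$ is therefore a power of a single letter, contrary to Step 1. □

We can now give the algorithm.

**Theorem 1** The consistency problem for one-variable patterns is in P. A consistent pattern, if there is one, can be found in polynomial time.

PROOF. Let $n$ be the total length of the examples, and let $F$ be the set of their nonempty substrings, so that $\|F\|\le n^2$. Define the *profile* of a pattern $\pi$ by
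$$G(\pi)=\{(u,p)\in F\times F\mid\pi(u)=p\}.$$
An example $w$ belongs to $L(\pi)$ exactly when $(u,w)\in G(\pi)$ for some $u$. Indeed, if $x$ occurs in $\pi$, the substituted string is a substring of $w$, and otherwise any $u\in F$ will do. So the profile tells us whether $\pi$ is consistent.

*There are polynomially many profiles.* For each profile, use Lemma 4 to choose a test set of size at most ten for the set of its first components. Keep only the corresponding pairs. Suppose the same pairs are kept for $G(\pi)$ and $G(\rho)$. Then $\pi$ and $\rho$ agree on the chosen test set, and hence on all first components of both profiles. This gives $G(\pi)=G(\rho)$. So there are at most $(n^4+1)^{10}$ profiles.

*They can be listed in polynomial time.* Since $F$ is closed under taking nonempty prefixes, for $b\in\Sigma$ we have
$$G(\pi b)=\{(u,pb)\mid(u,p)\in G(\pi),\ pb\in F\},$$
$$G(\pi x)=\{(u,pu)\mid(u,p)\in G(\pi),\ pu\in F\}.$$
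The right-hand sides depend on $\pi$ only through $G(\pi)$. Start with the profiles of the one-symbol patterns and apply these rules breadth-first, discarding profiles already seen. The search reaches every profile and expands each one once, in time polynomial in $n$ and $\|\Sigma\|$.

Accept if some profile has every member of $S_1$, and no member of $S_0$, among its second components. The search path to such a profile spells a consistent pattern. □
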